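# Projection-free Online Optimization with Sparse Data: Tight Bounds beyond Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization over a set that is accessible only through a linear optimization oracle (LOO). With $T$ calls in $T$ rounds, the dimension-free minimax regret is $\Theta(T^{3/4})$. Garber and Kretzu (2023) obtain $\widetilde O(\rho^{2/3}T^{2/3})$ for smooth exp-concave losses whose gradients lie near a $\rho$-dimensional subspace, and ask whether these assumptions can be removed. We remove smoothness and exp-concavity, replace low rank by sparsity, and determine the resulting minimax regret up to logarithmic factors. For gradients within distance $\tau$ of $s$-sparse vectors it is $\widetilde\Theta(\min\{s^{1/6}T^{2/3}+\sqrt\tau\,T^{3/4},\,T^{3/4}\})$. This is a case of a product law: the number of calls needed for a given regret is a factor determined by the Gaussian width of the data, times a factor determined by the Gaussian width of the feasible set. When both widths are polylogarithmic, $T$ calls give $\widetilde O(\sqrt T)$ regret. The oracle lower bounds hold for randomized algorithms and for least squares, so smoothness and exp-concavity do not improve these tradeoffs.

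## 1. Introduction

Projection-free algorithms for online convex optimization (OCO) access the feasible set $\mathcal K\subset\mathbb R^n$ by optimizing linear functions over it, which is often much cheaper than projecting. With $T$ such calls, Hazan and Kale (2012) guarantee $O(T^{3/4})$ regret. This is now known to be the best dimension-free rate (Weibel et al., 2026; Sinha, 2026; Aggarwal, 2026). For a budget of $Q$ calls, Aggarwal (2026) shows that the minimax regret is $\Theta(\sqrt T+TQ^{-1/4})$.

Garber and Kretzu (2023) showed that structure in the data permits a faster rate. Their motivating losses are $f_t(x)=g_t(a_t^\top x)$, whose gradients are multiples of the data vectors $a_t$. They obtain $\widetilde O(\rho^{2/3}T^{2/3})$ regret if the losses are smooth and exp-concave, and the squared distances of the gradients from some $\rho$-dimensional subspace sum to $O(T^{2/3})$. They ask whether a similar result holds without one or more of these assumptions.

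Sparse data is a natural test case. Bag-of-words features and the single matrix entries of collaborative filtering are simple vectors, but they can have full rank and a flat spectrum. The low-rank guarantee is then vacuous. To our knowledge, no bound below $T^{3/4}$ without polynomial dependence on $n$ was known for such data on general sets.

Our main result gives matching upper and lower bounds. Suppose that the gradients lie within distance $\tau$ of a known set of Gaussian width $w_{\mathcal W}$, and that $\mathcal K$ has Gaussian width at most $w_{\mathcal K}$. Up to logarithmic factors, the worst-case number of LOO calls needed for regret of order $\delta T$, where $\delta\ge T^{-1/2}$, is

$$
\underbrace{\min\Big\{\frac{w_{\mathcal K}}{\delta},\ \frac1{\delta^2}\Big\}}_{D_{\mathcal K}(\delta)}\ \cdot\ \underbrace{\min\Big\{\frac{w_{\mathcal W}}{\delta}+\frac{\tau^2}{\delta^2},\ \frac1{\delta^2}\Big\}}_{D_{\mathcal W}(\delta)} .\tag{1}
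$$

Without any structure, (1) is the known $\delta^{-4}$. Table 1 lists other cases.

| Reference | Gradients | Other assumptions | Regret |
|---|---|---|---|
| Hazan and Kale (2012); Aggarwal (2026) | arbitrary | none | $\Theta(T^{3/4})$ |
| Hazan and Minasyan (2020) | arbitrary | smooth losses | $O(\sqrt n\,T^{2/3})$ |
| Garber and Kretzu (2023) | nearly rank $\rho$ | smooth, exp-concave losses | $\widetilde O(\rho^{2/3}T^{2/3})$ |
| Corollary 9(a) | $s$-sparse up to $\tau$, with $s\le\sqrt T$ | none | $\widetilde\Theta(s^{1/6}T^{2/3}+\sqrt\tau\,T^{3/4})$ |
| Corollary 9(c) | $\ell_q$-bounded, $q\in[1,2]$ | none | $\widetilde\Theta(T^{(q+1)/(q+2)})$ |
| Corollary 9(c) | $\ell_q$-bounded, $q\in[1,2]$ | $\mathcal K$ is $\ell_1$-bounded | $\widetilde\Theta(T^{q/(q+1)})$ |
| Theorem 10 | $N\ge56T^{2/3}$ unknown directions | none | $\widetilde\Theta(\min\{N,T^{3/4}\})$ |

*Table 1. Regret with $T$ LOO calls in total. Tildes hide factors polylogarithmic in $n$ and $T$. Lower bounds are for sufficiently large $n$.*

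For constant $s$, the rate $T^{2/3}$ survives exactly up to $\tau\approx T^{-1/6}$. This is also the root-mean-square residual allowed by Garber and Kretzu. Thus both their rate and their tolerance extend to sparse data, and there neither can be improved.

As an application, consider online collaborative filtering over the unit nuclear-norm ball of $d\times d$ matrices, as in Hazan and Kale (2012). Here $w_{\mathcal W}=O(\sqrt{\log d})$ and $w_{\mathcal K}=O(\sqrt d)$, so $T$ calls give regret $\widetilde O(\min\{T^{2/3},d^{1/4}\sqrt T\})$.

**Techniques and related work.** Like Garber and Kretzu (2022, 2023), we maintain an infeasible sequence and play feasible points derived from it. We measure the difference between the two in a norm defined by the data, and charge it through the distance penalty of Cutkosky and Orabona (2018). We produce the feasible points in two ways.

The first replaces Frank–Wolfe by a cutting-plane method that queries regularized Steiner points. The stability of Steiner points of nested sets is due to Bubeck et al. (2020). Martínez-Rubio and Guzmán (2026) and Loginov et al. (2026) used it for offline optimization over sets of small width; see also Bullins et al. (2026). Section 3 applies their idea to the dual of the projection problem.

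The second draws a batch of perturbed leaders (Kalai and Vempala, 2005; Abernethy et al., 2014) and plays inside their convex hull for a whole epoch. Averaging $m$ samples, as Hazan and Minasyan (2020) do, has error $m^{-1/2}$. Random convex hulls are known to approximate a mean faster than averages do (Hayakawa, 2026; Neumayer et al., 2026). We prove a dimension-free bound of order $w_{\mathcal W}/m$, up to a logarithm, that covers every expected leader the adversary can reach during the epoch. This uniformity lets the two savings in (1) multiply. The proof uses offset Rademacher processes (Liang et al., 2015) and a ridge correction reminiscent of the quadrature weights of Bach (2017).

Our lower bounds follow Aggarwal (2026) in two respects: feasibility confines the algorithm to the hull of the oracle answers, and the hard set couples phase-specific factors to one shared simplex. His losses are nonsmooth and have dense gradients. We use sparse least-squares losses and size the two parts of the set separately.

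## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_p$ for the unit $\ell_p$ ball, $\mathcal B=\mathcal B_2$, and $\Delta_k$ for the probability simplex in $\mathbb R^k$. The indicator vector of a set $I$ is $\mathbf 1_I$, and $x_+=\max\{x,0\}$. Throughout, $\xi$ is a standard Gaussian vector. The Gaussian width of $\mathcal C$ is $w(\mathcal C)=\mathbb E\max_{z\in\mathcal C}\xi^\top z$. In particular $w(r\mathcal B_1)\le r\sqrt{2\ln(2n)}$.

### 2.2 Problem setup: OCO with structured data and a LOO

The feasible set $\mathcal K\subseteq\mathcal B$ is convex and compact. The algorithm receives a point $x_0\in\mathcal K$ and a bound $w_{\mathcal K}\in[1,\infty]$ on $w(\mathcal K)$. It may make at most $Q\ge1$ calls in total to a fixed measurable oracle $v(\theta)\in\arg\max_{z\in\mathcal K}\theta^\top z$. Only these calls are counted.

In round $t$ the algorithm plays $x_t$, which must be feasible almost surely on every instance consistent with its input. The adversary then chooses a convex loss $f_t$. It may use $x_t$ and the whole history, including oracle answers and past random draws. The regret is
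$$\mathcal R_T=\sum_{t=1}^Tf_t(x_t)-\min_{z\in\mathcal K}\sum_{t=1}^Tf_t(z).$$
The lower bounds allow the algorithm to see all of $f_t$. The algorithms of Sections 3–5 use one subgradient $\nabla_t\in\partial f_t(x_t)$.

**Assumption 1.** The algorithm knows a symmetric convex compact set $\mathcal W\subseteq\mathcal B$ and a number $\tau\in[0,1]$ such that, for all $t$,
$$\|\nabla_t\|\le1\qquad\text{and}\qquad\nabla_t\in\mathcal G:=\mathcal W+\tau\mathcal B.$$

We fix $w_{\mathcal W}\ge\max\{1,w(\mathcal W)\}$ and define the *data norm* $\|e\|_{\mathcal G}=\max_{u\in\mathcal G}u^\top e$, which may be only a seminorm. Note that $\mathcal G\subseteq2\mathcal B$. For $s$-sparse gradients we take $\mathcal W=\mathcal B\cap\sqrt s\,\mathcal B_1$ and $w_{\mathcal W}=\sqrt{2s\ln(2n)}$. The supports need not be known.

### 2.3 Gradient descent with a penalty in the data norm

Both of our algorithms instantiate the following template.

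> **Algorithm 1: Template.** Input: maximal block length $L$.
>
> Set $y=0$ and $\eta=1/(3\sqrt{LT})$. For each successive block of at most $L$ rounds:
> 1. Choose $(x,u)\in\mathcal K\times\mathcal G$, and play $x$ throughout the block.
> 2. Replace $y$ by the projection of $y-\eta\sum_{t\in\text{block}}(\nabla_t+u)$ onto $\mathcal B$.

Let $x_t,y_t,u_t$ be the values in force in round $t$, and define the affine function
$$h_t(z)=\|y_t-x_t\|_{\mathcal G}-u_t^\top(y_t-z).$$

**Lemma 1.** Algorithm 1 satisfies $\mathcal R_T\le3\sqrt{LT}+\max_{z\in\mathcal K}\sum_th_t(z)$.

*Proof.* Since $-\nabla_t\in\mathcal G$, we have $\nabla_t^\top(x_t-y_t)\le\|y_t-x_t\|_{\mathcal G}$. Hence
$$f_t(x_t)-f_t(z)\le\nabla_t^\top(x_t-z)\le(\nabla_t+u_t)^\top(y_t-z)+h_t(z).$$
A block of length $L_j$ has an aggregate gradient of norm at most $3L_j$, and $\sum_jL_j^2\le LT$. The standard bound for online gradient descent (Zinkevich, 2003) gives
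$$\sum_t(\nabla_t+u_t)^\top(y_t-z)\le\frac1{2\eta}+\frac{9\eta LT}2=3\sqrt{LT}.\qquad\blacksquare$$

## 3. Approximately-Feasible Projections in the Data Norm

Our first method makes each $h_t$ at most $\delta$ on all of $\mathcal K$. Fix $\delta\in(0,1]$ and put
$$\lambda=2\sqrt{\ln(16/\delta)},\qquad\Lambda=1+\lambda,\qquad\gamma=\frac2{\Lambda\delta}.$$
For a nonempty convex compact $\mathcal C\subseteq\mathcal W\times\tau\mathcal B$, let
$$\phi_{\mathcal C}(\xi)=\max_{(p,r)\in\mathcal C}\ \xi^\top p-\gamma\|r\|^2 .$$
This function is convex and 1-Lipschitz. For almost every $\xi$ its maximizer is unique, because $p=\nabla\phi_{\mathcal C}(\xi)$ and the objective is strictly concave in $r$. The *center* $(p_{\mathcal C},r_{\mathcal C})\in\mathcal C$ is the expectation of this maximizer.

> **Algorithm 2: Projection in the data norm.** Input: $y\in\mathcal B$ and $\delta$.
>
> Set $V=\{x_0\}$, $u^*=0$ and $c=0$. Repeat:
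> 1. Let $\mathcal C=\{(p,r)\in\mathcal W\times\tau\mathcal B:\ (p+r)^\top(y-v)\ge c+\delta\ \text{ for all }v\in V\}$.
> 2. If $\mathcal C=\emptyset$, return $x\in\arg\min_{x'\in\operatorname{conv}V}\|y-x'\|_{\mathcal G}$ and $u^*$.
> 3. Let $u=p_{\mathcal C}+r_{\mathcal C}$. Call the LOO and add $v(u)$ to $V$.
> 4. If $u^\top(y-v(u))>c$, set $u^*=u$ and $c=u^\top(y-v(u))$.

**Lemma 2.** Algorithm 2 makes at most $1+8\Lambda w_{\mathcal W}/\delta+16\tau^2/\delta^2$ calls. Its output $(x,u^*)\in\mathcal K\times\mathcal G$ satisfies
$$\|y-x\|_{\mathcal G}\le u^{*\top}(y-z)+\delta\qquad\text{for all }z\in\mathcal K.$$

*Proof.* The identity $c=\min_{z\in\mathcal K}u^{*\top}(y-z)$ holds throughout. When $\mathcal C$ is empty, the minimax theorem gives
$$\min_{x\in\operatorname{conv}V}\|y-x\|_{\mathcal G}=\max_{u\in\mathcal G}\min_{v\in V}u^\top(y-v)\le c+\delta.$$
This proves the guarantee on the output.

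To count the calls, consider two consecutive nonempty sets $\mathcal C,\mathcal C'$ with queries $u,u'$. Since $V$ and $c$ only grow, $\mathcal C'\subseteq\mathcal C$. With the updated value of $c$, we have $u^\top(y-v(u))\le c$ and $u'^\top(y-v(u))\ge c+\delta$. As $\|y-v(u)\|\le2$,
$$\|p_{\mathcal C}-p_{\mathcal C'}\|+\|r_{\mathcal C}-r_{\mathcal C'}\|\ge\|u-u'\|\ge\delta/2.\tag2$$

Put $F=\phi_{\mathcal C}-\phi_{\mathcal C'}\ge0$ and $d=\mathbb EF(\xi)$. Strong concavity in $r$ shows that the two maximizers satisfy $\gamma\|r(\xi)-r'(\xi)\|^2\le F(\xi)$. By Jensen's inequality,
$$\|r_{\mathcal C}-r_{\mathcal C'}\|\le\sqrt{d/\gamma}.\tag3$$

Gaussian integration by parts gives $p_{\mathcal C}-p_{\mathcal C'}=\mathbb E[\xi F(\xi)]$. Since $F$ is 2-Lipschitz, the Gaussian Poincaré inequality gives $(\mathbb EF^2)^{1/2}\le d+2$. For any unit vector $\theta$ we also have $\mathbb E(\theta^\top\xi-\lambda)_+^2\le e^{-\lambda^2/2}=(\delta/16)^2$. Using $F\ge0$ and Cauchy–Schwarz,
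$$\theta^\top(p_{\mathcal C}-p_{\mathcal C'})\le\lambda d+\mathbb E\big[(\theta^\top\xi-\lambda)_+F\big]\le\lambda d+\frac\delta{16}(d+2)\le\Lambda d+\frac\delta8.\tag4$$

If $d<\delta/(8\Lambda)$, then (3) and (4) make both distances on the left of (2) smaller than $\delta/4$, a contradiction. So $\mathbb E\phi_{\mathcal C}$ falls by at least $\delta/(8\Lambda)$ between consecutive calls. It always lies in $[-\gamma\tau^2,w_{\mathcal W}]$, and the bound follows. $\blacksquare$

For comparison, take $\tau=0$ and $\mathcal W=(A/\lambda_1(A))^{1/2}\mathcal B$, where $\lambda_1(A)$ is the largest eigenvalue of $A\succ0$. Lemma 2 reaches accuracy $\sqrt\epsilon$ in the $A$-norm with $\widetilde O(\sqrt{\operatorname{Tr}(A)/\epsilon})$ calls. The Frank–Wolfe routine of Garber and Kretzu (2023) uses $O(\lambda_1(A)/\epsilon)$.

## 4. Reusing Oracle Answers on Sets of Small Width

Used in Algorithm 1, Lemma 2 needs fresh oracle answers in each of about $\delta^{-2}$ blocks. We now reduce the number of batches to about $w_{\mathcal K}/\delta$, while keeping their size essentially unchanged. Write $U_t=\sum_{i\le t}u_i$.

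> **Algorithm 3: Playing in the hull of perturbed leaders.** Input: epoch length $H$ and batch size $m$.
>
> Set $\sigma=16H\sqrt{\ln(em)}$ and run Algorithm 1 with $L=1$, choosing the pairs as follows.
> 1. At the start of each epoch of $H$ rounds, let $\bar U$ be the sum of all previous $u_t$. Draw independent standard Gaussians $\xi_1,\dots,\xi_m$ and set $V=\{v(\bar U+\sigma\xi_i):i\le m\}$.
> 2. In round $t$, let $(x_t,u_t)$ be a saddle point of $\min_{x\in\operatorname{conv}V}\max_{u\in\mathcal G}u^\top(y_t-x)$.

The saddle point satisfies $\|y_t-x_t\|_{\mathcal G}=\min_{v\in V}u_t^\top(y_t-v)$. Therefore
$$h_t(z)=u_t^\top z-\max_{v\in V}u_t^\top v .\tag5$$
So $h_t$ is nonpositive on the batch, and it belongs to the class
$$\mathcal H=\{z\mapsto u^\top z-b:\ u\in\mathcal G,\ |b|\le2\}.$$
Every function in $\mathcal H$ is bounded by $4$ in absolute value on $\mathcal B$.

The next lemma shows that a function in $\mathcal H$ that is nonpositive on a sample has small mean, even after the distribution is reweighted by factors in $[2/3,4/3]$. It is proved in Appendix A.

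**Lemma 3.** Let $v_1,\dots,v_m$ be independent draws from a distribution $\mu$ on $\mathcal B$, and let
$$\Gamma=\sup\Big\{\mathbb E_\mu\big[h+\tfrac13|h|\big]:\ h\in\mathcal H,\ \ h(v_i)\le0\text{ for all }i\Big\}.$$
Then $\ \mathbb E\Gamma\le30\,w_{\mathcal W}\sqrt{\ln(em)}/m+5\tau/\sqrt m$.

**Lemma 4.** Algorithm 3 makes $m\lceil T/H\rceil$ calls and satisfies
$$\mathbb E\mathcal R_T\le3\sqrt T+\Big(16\,w_{\mathcal K}H+\frac{31\,w_{\mathcal W}T}{m}\Big)\sqrt{\ln(em)}+\frac{5\tau T}{\sqrt m}.$$

*Proof.* Fix a realization of the whole run, and let $\xi$ be an independent Gaussian. Define $\Phi(U)=\mathbb E_\xi\max_{z\in\mathcal K}(U+\sigma\xi)^\top z$. Then $\Phi(0)\le\sigma w_{\mathcal K}$, and $\Phi(U_T)\ge U_T^\top z$ for all $z\in\mathcal K$. Also
$$\Phi(U_t)-\Phi(U_{t-1})\le\mathbb E_\xi\,u_t^\top v(U_t+\sigma\xi).$$
Summing and using (5),
$$\max_{z\in\mathcal K}\sum_th_t(z)\le\sigma w_{\mathcal K}+\sum_t\mathbb E_\xi\,h_t\big(v(U_t+\sigma\xi)\big).\tag6$$

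Consider a round $t$. Let $\mu$ be the law of $v(\bar U+\sigma\xi)$ in its epoch, and let $\Gamma$ be the quantity of Lemma 3 for that epoch's batch. The shift $\nu=(U_t-\bar U)/\sigma$ satisfies $\|\nu\|\le2H/\sigma=1/(8\sqrt{\ln(em)})$. Let $\varrho=\exp(\nu^\top\xi-\|\nu\|^2/2)$. A Gaussian change of measure gives
$$\mathbb E_\xi\,h_t\big(v(U_t+\sigma\xi)\big)=\mathbb E_\xi\big[\varrho\,h_t(v(\bar U+\sigma\xi))\big]\le\Gamma+4\,\mathbb E_\xi\big(|\varrho-1|-\tfrac13\big)_+ .$$

If $|\nu^\top\xi|\le1/4$, then $|\varrho-1|\le1/3$. The opposite event has probability at most $2\exp(-1/(32\|\nu\|^2))\le2/(em)^2$. Moreover, $\mathbb E_\xi(\varrho-1)^2=e^{\|\nu\|^2}-1\le1/32$. By Cauchy–Schwarz, each summand in (6) is at most $\Gamma+1/m$.

This bound holds however $u_t$ depends on the batch. Given the history before an epoch, its batch is i.i.d. from $\mu$. Taking expectations and applying Lemmas 1 and 3 completes the proof. $\blacksquare$

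## 5. The Optimal Tradeoff between Regret and Oracle Calls

### 5.1 Upper bound

Recall $D_{\mathcal K}$ and $D_{\mathcal W}$ from (1).

**Theorem 5.** Under Assumption 1, for every $\delta\in[T^{-1/2},1]$ there is an algorithm with $\mathbb E\mathcal R_T=O(\delta T)$ that makes
$$O\big(D_{\mathcal K}(\delta)\,D_{\mathcal W}(\delta)\log(2/\delta)\big)$$
LOO calls. The constants are universal. For $w_{\mathcal K}=\infty$ the algorithm is deterministic.

*Proof.* If $w_{\mathcal W}/\delta+\tau^2/\delta^2>\delta^{-2}$, replace $(\mathcal W,\tau,w_{\mathcal W})$ by $(\{0\},1,1)$, which preserves Assumption 1. In either case the parameters in use satisfy $w_{\mathcal W}/\delta+\tau^2/\delta^2\le2D_{\mathcal W}(\delta)$. Let $\Lambda$ be as in Section 3.

Suppose first that $\Lambda w_{\mathcal K}\ge1/\delta$. Run Algorithm 1 with blocks of length $L=\lceil\delta^2T\rceil\le2\delta^2T$, choosing each pair by Algorithm 2. Lemmas 1 and 2 give $\mathcal R_T\le6\delta T$. There are at most $2\delta^{-2}\le2\Lambda D_{\mathcal K}(\delta)$ blocks, and each uses $O(\Lambda D_{\mathcal W}(\delta))$ calls.

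Otherwise $\Lambda w_{\mathcal K}<1/\delta\le\delta T$. Run Algorithm 3 with
$$m=\Big\lceil\frac{\Lambda w_{\mathcal W}}\delta+\frac{\tau^2}{\delta^2}\Big\rceil,\qquad H=\Big\lceil\frac{\delta T}{\Lambda w_{\mathcal K}}\Big\rceil\le\frac{2\delta T}{\Lambda w_{\mathcal K}}.$$
Since $\sqrt{\ln(em)}=O(\Lambda)$, every term in Lemma 4 is $O(\delta T)$. There are at most $2\Lambda D_{\mathcal K}(\delta)$ epochs, and each uses $m=O(\Lambda D_{\mathcal W}(\delta))$ calls. $\blacksquare$

### 5.2 Lower bound for least squares

By *least-squares losses* we mean $f_t(x)=\frac1{10}(a_t^\top x-b_t)^2$ with $\|a_t\|\le1$ and $|b_t|\le2$. On $3\mathcal B$ they are 1-Lipschitz, $\frac15$-smooth and $\frac15$-exp-concave. They therefore meet the standing assumption of Garber and Kretzu (2023).

Fix $\delta\in(0,1]$ and positive integers $M,k$ with
$$M\le\min\{T,\delta^{-2}\},\qquad Q+1\le Mk/4.\tag7$$
The feasible set is
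$$\mathcal K=\tfrac12\big((\delta\Delta_M)^M\times\Delta_{2k}\big)\subseteq\mathcal B .$$
The oracle returns the first maximizing vertex in a fixed order, and $x_0$ is any fixed vertex.

Draw $\beta_1,\dots,\beta_M$ independently and uniformly from $\{1,\dots,M\}$. The comparator is
$$z=\tfrac12\big(\delta e_{\beta_1},\dots,\delta e_{\beta_M},\tfrac1{2k}\mathbf 1\big).$$
Split the rounds into $M$ phases, each of length at least $T/(2M)$. In phase $j$ the adversary chooses $a_t$ supported on the $j$-th and the last factor, using only $\beta_1,\dots,\beta_j$ and the history. Its label is $b_t=a_t^\top z-\operatorname{sign}(a_t^\top(x_t-z))$, where $\operatorname{sign}(0)=1$. This reveals nothing about later $\beta_i$, and it gives
$$\mathcal R_T\ge\sum_t\frac{(1+|a_t^\top(x_t-z)|)^2-1}{10}\ge\frac15\sum_t|a_t^\top(x_t-z)|.\tag8$$

Call $x_0$ and the oracle answers *atoms*, and assign each atom to the phase of the first play that follows it. An atom is *useful in phase $j$* if it is assigned to a phase $i\le j$ and its $j$-th factor is $\frac\delta2e_{\beta_j}$. For a round $t$ of phase $j$, define:

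- $J_t\subseteq\{1,\dots,2k\}$, the set of last-factor indices of the useful atoms obtained before $x_t$ is played;
- $\pi_t\in\Delta_{2k}$, twice the last factor of $x_t$;
- $e^{(j)}$, the standard basis vector of coordinate $\beta_j$ in factor $j$.

For a set $I$ of coordinates of the last factor,
$$\mathbf 1_I^\top(x_t-z)=\tfrac12\big(\pi_t(I)-|I|/(2k)\big).\tag9$$

**Lemma 6.** For every algorithm and every adversary of this form, the expected number of rounds satisfying one of the following is at least $T/4$:

1. $|e^{(j)\top}(x_t-z)|\ge\delta/8$, where $j$ is the current phase;
2. $|J_t|\le k$ and $\pi_t(J_t)>3/4$.

*Proof.* We first show, following Aggarwal (2026), that $x_t$ almost surely lies in the hull of the atoms obtained so far. For each set $S\ni x_0$ of vertices, run the algorithm on $\operatorname{conv}S$ with the same vertex order, the same randomness and the same adversary strategy. This is a valid instance, so its plays lie in $\operatorname{conv}S$ almost surely. On the event that the atoms preceding $x_t$ in the original run form exactly $S$, the two runs coincide through $x_t$. There are finitely many sets $S$, which proves the claim.

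Let $F_j$ count the atoms useful in phase $j$. The atoms assigned to earlier phases are independent of $\beta_j$, so each is useful in phase $j$ with probability $1/M$. Counting each atom once more for its own phase gives $\mathbb E\sum_jF_j\le2(Q+1)$. By (7), the expected number of phases with $F_j>k$ is at most $M/2$. The other phases thus contain at least $T/4$ rounds in expectation.

In any such round, $|J_t|\le k$. Write $x_t$ as a convex combination of atoms. If the useful atoms have total weight at most $3/4$, then $e^{(j)\top}x_t\le3\delta/8$ while $e^{(j)\top}z=\delta/2$, so item 1 holds. Otherwise item 2 holds. $\blacksquare$

**Lemma 7.** Assume (7), and let $s$ be a positive integer with $s\le k\le\sqrt s/\delta$. There is a least-squares adversary that forces $\mathbb E\mathcal R_T\ge\delta T/160$. Each of its data vectors is a standard basis vector or has the form $(\delta k/s)\mathbf 1_I$ with $|I|=s$.

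*Proof.* Let $I$ index the $s$ largest entries of $\pi_t$. The adversary takes whichever of $e^{(j)}$ and $(\delta k/s)\mathbf 1_I$ gives the larger value of $|a^\top(x_t-z)|$. Both have norm at most one.

Under item 2 of Lemma 6, the $k$ largest entries of $\pi_t$ have mass above $3/4$, so $\pi_t(I)\ge3s/(4k)$. By (9), the second candidate then gives at least $\delta/8$. Under item 1, the first candidate does. Lemma 6 and (8) complete the proof. $\blacksquare$

**Theorem 8.** Let $\delta\in(0,1]$, $\tau\in[0,1]$ and $r\in[1,\infty]$, and let $s$ be a positive integer. Suppose that $n\ge3\delta^{-4}$, $T\ge\min\{r/\delta,\delta^{-2}\}$, and
$$Q\le\frac1{64}\min\Big\{\frac r\delta,\frac1{\delta^2}\Big\}\cdot\min\Big\{\frac{\sqrt s}\delta+\frac{\tau^2}{\delta^2},\frac1{\delta^2}\Big\}.$$
Then there are a polytope $\mathcal K\subseteq\mathcal B\cap r\mathcal B_1$ and a least-squares adversary against which every randomized algorithm has $\mathbb E\mathcal R_T\ge\delta T/160$. Each data vector is $s$-sparse or has norm at most $\tau$.

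*Proof.* Take $M=\lfloor\min\{r/\delta,\delta^{-2}\}\rfloor$. Points of $\mathcal K$ have $\ell_1$ norm $(\delta M+1)/2\le r$. There are two ways to apply Lemma 7.

- With sparsity $s_0=\min\{s,\lfloor\delta^{-2}\rfloor\}$ and $k=\lfloor\sqrt{s_0}/\delta\rfloor\ge s_0$, the data are $s$-sparse, and $k\ge\frac12\min\{\sqrt s/\delta,\delta^{-2}\}$.
- If $\tau\ge\delta$, take both the sparsity and $k$ equal to $\lfloor\tau^2/\delta^2\rfloor$. The data are then basis vectors or have norm $\delta\sqrt k\le\tau$.

Use the option with the larger $k$. Then $M$ is at least half the first minimum in the statement, and $k$ is at least a quarter of the second. Hence $Mk/4\ge2Q\ge Q+1$, and (7) holds. The construction uses $M^2+2k\le3\delta^{-4}$ coordinates, and we set the rest to zero. $\blacksquare$

For $n=\lceil3\delta^{-4}\rceil$, these instances admit $w_{\mathcal K}=O(r\sqrt{\log(2/\delta)})$ and $w_{\mathcal W}=O(\sqrt{s\log(2/\delta)})$. The budgets in Theorems 5 and 8 then differ by a factor $O(\log^2(2/\delta))$. This is the sense in which (1) is tight.

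**Corollary 9.** Let $n\ge3T^2$. Up to factors polylogarithmic in $n$ and $T$, the minimax expected regret for 1-Lipschitz convex losses with $Q$ calls is as follows.

**(a)** For gradients within distance $\tau$ of $s$-sparse vectors, and arbitrary $\mathcal K\subseteq\mathcal B$:
$$\sqrt T+T\min\big\{s^{1/6}Q^{-1/3}+\sqrt\tau\,Q^{-1/4},\ Q^{-1/4}\big\}.$$

**(b)** For $s$-sparse gradients and $\mathcal K\subseteq\mathcal B\cap r\mathcal B_1$, where $r\ge1$:
$$\sqrt T+T\min\Big\{\Big(\frac{r\sqrt s}Q\Big)^{1/2},\ \Big(\frac{\min\{r,\sqrt s\}}Q\Big)^{1/3},\ Q^{-1/4}\Big\}.$$

**(c)** For gradients in $\mathcal B_q$ and $\mathcal K\subseteq\mathcal B_p$, where $q\in[1,2]$ and $p\in\{1,2\}$:
$$\sqrt T+TQ^{-1/(p+q)}.$$

*Proof.* For (a) and (b), solve for $\delta$ in Theorems 5 and 8. Multiplying $\delta$ by $\kappa\ge1$ divides (1) by at least $\kappa^2$. Logarithmic factors in the budget therefore change $\delta$ by at most logarithmic factors.

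For the upper bound in (c), split a vector of $\mathcal B_q$ into its entries larger than $\delta$ in absolute value and the rest. The first part has $\ell_1$ norm at most $\delta^{1-q}$. The second has squared Euclidean norm at most $\delta^{2-q}$. So Assumption 1 holds with $\mathcal W=\mathcal B\cap\delta^{1-q}\mathcal B_1$ and $\tau=\delta^{1-q/2}$, and (1) is $\widetilde O(\delta^{-p-q})$. For the lower bound, apply Lemma 7 with $M=\lfloor\delta^{-p}\rfloor$ and $s=k=\lfloor\delta^{-q}\rfloor$. Then $\mathcal K\subseteq\mathcal B_p$ and the data lie in $\mathcal B_q$.

If the resulting $\delta$ exceeds 1, playing $x_0$ gives the upper bound. If it is below $T^{-1/2}$, use Theorem 5 at $\delta=T^{-1/2}$ and the classical $\Omega(\sqrt T)$ bound for linear losses on a segment. $\blacksquare$

## 6. Data from an Unknown Dictionary

The algorithm of Garber and Kretzu (2023) does not need to know the subspace containing the data, whereas Theorem 5 needs $\mathcal W$. We now measure what this knowledge is worth.

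Let $f_t(x)=g_t(a_t^\top x)$, with $g_t$ convex and 1-Lipschitz on $[-3,3]$. Suppose that the vectors $a_t\in\mathcal B$ are revealed after each round and take at most $N\le T$ distinct values. If these values are known in advance, Theorem 5 gives $\widetilde O(T^{2/3})$ regret with $T$ calls. If they are not, the rate changes once $N$ passes $T^{2/3}$.

**Theorem 10.** Let $Q=T$, and suppose that only $N$ is known.

1. A deterministic algorithm guarantees $\mathcal R_T=O((T^{2/3}+N)\log(2T))$.
2. If $T$ is sufficiently large, $N\ge56T^{2/3}$ and $n\ge3T^2$, then every randomized algorithm has $\mathbb E\mathcal R_T=\Omega(\min\{N,T^{3/4}\})$ on some least-squares instance.

The proof is in Appendix B. Together with the $O(T^{3/4})$ bound of Hazan and Kale (2012), it gives the last row of Table 1.

## 7. Discussion

A $T^{2/3}$ regret bound with $T$ LOO calls and only logarithmic dependence on the dimension requires neither smoothness, nor exp-concavity, nor low rank. Sparse data suffices. For such data the exponent $2/3$ is optimal even for least squares, and it drops to $1/2$ when the feasible set also has small width.

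Our hard instances have high rank, so they do not show that $\rho^{2/3}T^{2/3}$ is optimal for small $\rho$. Our algorithms solve auxiliary convex problems over $\mathcal G$ and the stored oracle answers, and Algorithm 2 also evaluates Gaussian integrals. We do not claim the running time or memory of the sketched Newton method of Garber and Kretzu. Finally, the lower bound in Corollary 9(c) holds by the same proof for every $p\in[1,2]$, but we have proved the matching upper bound only for $p\in\{1,2\}$.

## Appendix A. Proof of Lemma 3

Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs. We use the contraction inequality with an offset (Meir and Zhang, 2003). It states that for fixed points $v_i$, any bounded function $C$ on $\mathcal H$ and any $\kappa$-Lipschitz $\chi:\mathbb R\to\mathbb R$,
$$\mathbb E_\varepsilon\sup_h\Big[C(h)+\sum_i\varepsilon_i\chi(h(v_i))\Big]\le\mathbb E_\varepsilon\sup_h\Big[C(h)+\kappa\sum_i\varepsilon_ih(v_i)\Big].$$

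**Symmetrization.** Take $\chi(x)=x+\frac23|x|$, which is $\frac53$-Lipschitz. Then $\chi(x)-\frac13|x|=x+\frac13|x|$. Also $\chi(x)+\frac13|x|=2x_+$, which vanishes for $x\le0$. Hence
$$\Gamma\le\sup_{h\in\mathcal H}\Big\{\mathbb E_\mu\big[\chi(h)-\tfrac13|h|\big]-\frac1m\sum_i\big[\chi(h(v_i))+\tfrac13|h(v_i)|\big]\Big\}.$$
With an independent sample $v_1',\dots,v_m'$ from $\mu$, Jensen's inequality gives
$$\mathbb E\Gamma\le\frac1m\mathbb E\sup_{h\in\mathcal H}\sum_i\Big[\chi(h(v_i'))-\chi(h(v_i))-\tfrac13|h(v_i')|-\tfrac13|h(v_i)|\Big].$$
Swapping $v_i$ and $v_i'$ preserves the joint law and the last two terms, and it changes the sign of the first difference. We may therefore multiply that difference by $\varepsilon_i$. Splitting the supremum between the two samples and applying contraction yields
$$\mathbb E\Gamma\le\frac{10}{3m}\,\mathbb E\sup_{h\in\mathcal H}\sum_i\Big[\varepsilon_ih(v_i)-\tfrac15|h(v_i)|\Big].\tag{10}$$

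**Correcting the signs.** The negative terms in (10) let us change each $\varepsilon_i$ by up to $1/5$ at no cost. We choose the changes by ridge regression.

Fix the sample, and let $Z\in\mathbb R^{m\times(n+1)}$ have rows $(v_i^\top,1)$. Each row has squared norm at most 2. Put
$$\vartheta=25\ln(em),\qquad P=(Z^\top Z+\vartheta I)^{-1}Z^\top,\qquad\alpha=ZP\varepsilon .$$
A singular value $\varsigma$ of $Z$ corresponds to the singular value $\varsigma/(\varsigma^2+\vartheta)$ of $P$. Therefore
$$\|\vartheta P\|_{\rm op}\le\sqrt\vartheta/2,\qquad\|\vartheta P\|_F\le\|Z\|_F\le\sqrt{2m}.\tag{11}$$
We have $Z^\top(\varepsilon-\alpha)=\vartheta P\varepsilon$. Write this vector as $(\zeta,\zeta_0)\in\mathbb R^n\times\mathbb R$. For $h(z)=u^\top z-b$ in $\mathcal H$,
$$
\begin{aligned}
\sum_i\Big[\varepsilon_ih(v_i)-\tfrac15|h(v_i)|\Big]&=u^\top\zeta-b\zeta_0+\sum_i\Big[\alpha_ih(v_i)-\tfrac15|h(v_i)|\Big]\\
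&\le\max_{p\in\mathcal W}p^\top\zeta+\tau\|\zeta\|+2|\zeta_0|+4\sum_i\big(|\alpha_i|-\tfrac15\big)_+ .
\end{aligned}\tag{12}
$$

**Taking expectations.** A standard Gaussian is a uniform sign times an independent variable of mean $\sqrt{2/\pi}$. By Jensen's inequality, the expectation of the first term in (12) is at most $\sqrt{\pi/2}$ times its value with a Gaussian vector in place of $\varepsilon$. After this replacement, $\zeta$ is a centered Gaussian with covariance at most $(\vartheta/4)I$, by (11). Adding an independent centered Gaussian can only increase the expectation of a convex function. Thus
$$\mathbb E\max_{p\in\mathcal W}p^\top\zeta\le\sqrt{\pi\vartheta/8}\;w_{\mathcal W}.$$
By (11), we also have $\mathbb E\|\zeta\|\le\sqrt{2m}$ and $2\,\mathbb E|\zeta_0|\le\sqrt\vartheta$.

Finally, each $\alpha_i$ is a linear combination of the signs whose squared coefficients sum to at most $2\|P\|_{\rm op}^2\le1/(2\vartheta)$. Hoeffding's inequality gives
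$$\mathbb E\big(|\alpha_i|-\tfrac15\big)_+\le\int_{1/5}^\infty2e^{-\vartheta x^2}\,dx\le\frac5\vartheta e^{-\vartheta/25}\le\frac1{5em}.$$

Since $w_{\mathcal W}\ge1$, the right side of (12) has expectation at most $9w_{\mathcal W}\sqrt{\ln(em)}+\frac32\tau\sqrt m$. Substituting into (10) proves the lemma. $\blacksquare$

## Appendix B. Proof of Theorem 10

**Upper bound.** Let $\delta=C\log(2T)(T^{-1/3}+N/T)$ for a large constant $C$. If $\delta>1$, play $x_0$ throughout.

Otherwise run Algorithm 1 with $L=\lceil\delta^2T\rceil$. End a block after $L$ rounds, or earlier after any round that reveals a new data vector. At the start of each block, call Algorithm 2 with $\tau=0$ and with $\mathcal W$ the convex hull of $0$ and the vectors $\pm a_t$ seen so far. This set has width at most $\sqrt{2\ln(2N)}$.

There are at most $\delta^{-2}+N+1$ blocks, and by Lemma 2 each uses $O(\log(2T)/\delta)$ calls. For large enough $C$, the total is at most $T$.

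The proof of Lemma 1 applies with each block's own $\mathcal G$, except in the at most $N$ rounds that reveal a new vector. In those rounds we use $\nabla_t^\top(x_t-y_t)\le2$. Hence $\mathcal R_T\le6\delta T+2N$.

**Lower bound.** Let $d=\lceil\max\{28T/N,T^{1/4}\}\rceil$. For large $T$ we have $T^{1/4}\le d\le T^{1/3}$. Use the construction of Section 5.2 with
$$\delta=1/d,\qquad M=d^2,\qquad k=\lceil8T/d^2\rceil .$$
Then (7) holds, $8d\le k\le8d^2$, and $k\le9T/d^2$. The dimension $M^2+2k$ is at most $3T^2$.

The adversary keeps a set $J$, which is empty at the start of each phase. In round $t$, if $|J_t|\le k$ and $|J_t\setminus J|\ge d$, it first replaces $J$ by $J_t$. It then maximizes $|a^\top(x_t-z)|$ over the following candidates: $e^{(j)}$, the $2k$ basis vectors of the last factor, and $\mathbf 1_J/\sqrt k$ if $J$ is nonempty.

The set $J_t$ only grows within a phase, so $J\subseteq J_t$ and $J$ is replaced at most $k/d$ times per phase. The number of distinct data vectors is therefore at most
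$$M+2k+Mk/d\le28T/d\le N.$$

Under item 1 of Lemma 6, the candidate $e^{(j)}$ gives at least $1/(8d)$. Under item 2 we have $|J|\le k$ and $|J_t\setminus J|<d$, and there are two cases.

- If $\pi_t(J)\ge5/8$, then by (9) the candidate $\mathbf 1_J/\sqrt k$ gives at least $1/(16\sqrt k)\ge1/(46d)$.
- Otherwise $\pi_t(J_t\setminus J)>1/8$, so some coordinate has mass above $1/(8d)$. By (9), its basis vector gives at least $\frac12\big(\frac1{8d}-\frac1{2k}\big)\ge\frac1{32d}$.

Lemma 6 and (8) now yield $\mathbb E\mathcal R_T\ge T/(920d)=\Omega(\min\{N,T^{3/4}\})$. $\blacksquare$
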